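# Near-Optimal Reinforcement Learning by a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Singh proved that an agent in an unknown discounted Markov decision process, with no way to reset, can halt after polynomially many actions with a policy that is near-optimal from the state where it halts. The agent picks the moment. We determine the cost of fixing that moment in advance. Suppose there are $N$ states, $k\ge2$ actions, payoffs in $[0,1]$ and horizon $T=1/(1-\gamma)\ge2$. For large $N$ and small $\epsilon/T$ and $\delta$, being $\epsilon$-optimal from the current state at a known deadline, with probability $1-\delta$, requires

$$\Omega\left(\Big(\sqrt N+\frac NT\Big)\frac{NkT^3}{\epsilon^2\delta}\right)$$

actions, even if the optimal value function is given. We give an algorithm that matches this bound up to logarithmic factors when $\epsilon=O(T/N)$. In that range halting takes only $\tilde\Theta(NkT^3/\epsilon^2)$ actions. A deadline thus raises the exponent of $N$ from $1$ to $3/2$ for long horizons, and to $2$ for bounded ones.

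## 1 Introduction

An agent that learns from one unbroken stream of experience cannot undo its early actions. When payoffs are discounted, it is therefore natural to judge the agent by how well it can do from wherever it now stands. Kearns and Singh (2002) set this as their goal, and showed that their $E^3$ algorithm meets it in polynomial time in every Markov decision process (MDP). Their theorem gives the agent one freedom that the goal does not mention: the agent decides when it is to be judged.

Most later work counts the time steps at which the agent is not near-optimal from its current state (Kakade, 2003; Strehl et al., 2009). This count is of order at least $NkT^3/\epsilon^2$ (Lattimore & Hutter, 2012), and for small $\epsilon$ that is attained up to logarithmic factors (Zhang et al., 2021). A count does not say when the bad steps occur. Leike et al. (2016) study performance at a given time in general environments, but only in the limit. When the agent can reset, as in Fiechter (1994), it is judged from a fixed start state and the issue does not arise.

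How far, then, can the guarantee of Kearns and Singh be strengthened toward one that holds at a prescribed time? We show that it can be made to hold at any sufficiently late deadline known to the agent, and that this multiplies the required time by

$$\frac1\delta\Big(\sqrt N+\frac NT\Big).$$

The lower bound holds for $N\ge64$, $k\ge2$, $T\ge2$ and small $\epsilon/T$ and $\delta$. The upper bound matches it up to logarithmic factors for $\epsilon=O(T/N)$. To our knowledge, earlier lower bounds on the number of actions needed to learn a single payoff function are linear in $N$. Quadratic bounds were known for learning all payoff functions at once (Jin et al., 2020).

The extra factor measures how well $N$ states can keep time. The closest work on that subject is by Norris et al. (2017). They show that a hitting time equals $t>N$ with probability at most $N/t$, and that for reversible chains this improves to $O(\sqrt N/t)$ once $t\ge4N+4$. Our lower bound uses their two extremal chains. They also record conjectures of Holroyd on hitting times in intervals, one of which Chiclana (2026) has refuted. Our algorithm needs an interval estimate in the same spirit, for the transition probabilities of an arbitrary chain, and we prove it from first principles.

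Two limits of our results should be noted. We treat only discounted return. Also, for $\epsilon\gg T/N$ we obtain matching bounds only when $\gamma$ is fixed and the payoffs are known and deterministic.

Section 2 gives definitions, and Section 3 describes the two clocks. Section 4 states and proves the main theorem. Section 5 derives consequences for expected loss, halting and larger $\epsilon$. Section 6 lists open questions.

## 2 Preliminaries and Definitions

**Definition 1** *An **MDP** has states $1,\dots,N$, actions $a_1,\dots,a_k$ and transition laws $P^a(i,\cdot)$. Each visit to state $i$ yields an independent payoff in $[0,1]$ with mean $R(i)$. A **policy** $\pi$ maps states to actions, and its value is $V^\pi(i)=\mathbf E\sum_{j\ge0}\gamma^jR(X_j)$, where $X_0=i$. We put $V^*=\max_\pi V^\pi$ and $T=1/(1-\gamma)$. The **loss** of $\pi$ at $i$ is $V^*(i)-V^\pi(i)$.*

The MDP is *unichain* if every policy has a single recurrent class. We write

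$$\mathrm{gap}(i,a)=V^*(i)-R(i)-\gamma\sum_jP^a(i,j)V^*(j)\in[0,T].$$

The loss of a policy equals the expected discounted sum of the gaps of its actions.

**Definition 2** *A **learner with deadline $t$** knows $N,k,\gamma$ and $t$. It starts in an arbitrary state of an unknown MDP, takes exactly $t$ actions, and outputs a policy. Its loss is the loss of that policy at $X_t$. A **halting learner** is the same, except that it chooses when to stop. Both may randomize.*

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors in all parameters. Intervals of time consist of integers.

## 3 Deadlines and Clocks

An MDP can hide its difficult part behind a chain of states in which actions have no effect. This costs a halting learner nothing, since every policy may be nearly optimal while it waits. A learner with a deadline is in trouble if the chain releases it shortly before time $t$.

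We use two such chains, each with $n$ states, and write $\sigma$ for the time of release.

- The **hourglass** is a line of states, each left for the next with probability $n/t$ per step. The last one releases the learner.
- The **wheel** is a deterministic cycle. Once per turn it releases the learner with probability $1/\lceil t/n\rceil$. The start is chosen so that $\sigma\equiv t\pmod n$.

These are the chains of Claims 4.1 and 2.1 of Norris et al. (2017), who credit the second to Kozma and Zeitouni. See also Aldous and Shepp (1987) for the first.

**Lemma 1** *Let $n\ge4$ and $H>0$. For the hourglass with $t\ge4n$,*
$$\Pr[t-H\le\sigma\le t]\ge c\min\{1,H\sqrt n/t\}.$$
*For the wheel, the same probability is at least $c\min\{1,H/t\}$.*

**Proof:** For the hourglass, put $q=n/t\le1/4$ and take $u\in[t-t/\sqrt n,t]$. Then $\Pr[\sigma=u]=(n/u)\Pr[\mathrm{Bin}(u,q)=n]$. Stirling's formula bounds the binomial probability below by $e^{-u\,\mathrm{kl}(n/u,q)}/\sqrt{8n}$, where $\mathrm{kl}$ is binary relative entropy. Moreover,

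$$u\,\mathrm{kl}(n/u,q)\le\frac{(n-uq)^2}{uq(1-q)}\le3.$$

So $\Pr[\sigma=u]\ge c\sqrt n/t$, and at least $\min\{H,t/\sqrt n\}$ such $u$ lie in the window.

For the wheel, there are $\ell=\lceil t/n\rceil$ possible release times in $[1,t]$. Each has probability at least $1/(e\ell)$, and at least $\min\{\ell,H/n\}$ lie in the window. If $\ell=1$ then $\sigma=t$. Otherwise $\ell\le2t/n$, and the bound follows. □

The hourglass aims $\sqrt n$ times better than a uniformly random time. The wheel aims no better than chance, but it controls the learner's position within a cycle at the deadline.

## 4 Main Theorem

**Theorem 2** *(Main Theorem) Let $N\ge64$, $k\ge2$, $\gamma\in[1/2,1)$ and $t\ge1$. Put*
$$\Gamma=\Big(\sqrt N+\frac NT\Big)NkT^3.$$

- *(Lower bound) For every $0<\epsilon\le T/4800$ and every learner with deadline $t$, there are a unichain MDP and a start state for which*
$$\Pr[\mathrm{loss}>\epsilon]\ge c\min\Big\{1,\frac{\Gamma}{\epsilon^2t}\Big\}.$$
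*This holds even if the learner is told the payoffs and $V^*$.*

- *(Upper bound) There is a learner with deadline $t$ such that, for every MDP, every start state and every $\epsilon>0$,*
$$\Pr[\mathrm{loss}>\epsilon]\le C\Big(1+\frac{N\epsilon}T\Big)\frac{\Gamma\ln^2(Nkt)}{\epsilon^2t}.$$
*Apart from bookkeeping, it solves $O(Nk\log(2t))$ discounted planning problems.*

Hence for $\epsilon\le cT/N$ and $\delta\le c$, the earliest deadline that can be met with probability $1-\delta$ is $\tilde\Theta(\Gamma/(\epsilon^2\delta))$.

### 4.1 High-Level Sketch of the Proof and Algorithm

For the lower bound (Section 4.2), we put a clock in front of a problem that needs about $NkT^2/\epsilon^2$ trials to learn. Behind the hourglass, a trial takes about $T$ steps, and the clock contributes a factor $\sqrt N$. Behind the wheel, a trial takes about $N$ steps, and the deadline always falls at the start of one.

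The algorithm first waits for a random time, repeating one action, and only then starts to explore. From any state, an explorer is uncertain for only a limited number of stretches of length $T$. A random start should therefore make it unlikely that the deadline falls in one of them.

The difficulty is that the state at the end of the wait is correlated with the time remaining. The Clock Lemma (Section 4.3) shows that no chain can exploit this correlation better than our two clocks do. Section 4.4 gives the explorer a certificate for its loss, and Section 4.5 combines the two.

### 4.2 The Lower Bound

Put $n=\lfloor N/4\rfloor$, $\Delta=400\epsilon/T\le1/12$ and $Q=nk/(32\Delta^2)\ge9n$. We embed bandit problems in an MDP, as in Strehl et al. (2009) and Lattimore and Hutter (2012).

The *core* consists of a hub, $n$ test states, a winning branch and a losing branch. The hub leads to a uniformly random test state. Test state $i$ has a hidden action $a_i^*$, which enters the winning branch with probability $1/2+\Delta$. Every other action enters it with probability $1/2$. Otherwise the losing branch is entered. The payoff is $1$ on the winning branch and $0$ elsewhere, and actions matter only at test states.

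There are two versions of the MDP.

- (Long horizon, $T>\sqrt N$) Each branch is one state, left for the hub with probability $1-\gamma$ per step. An hourglass releases the learner into the hub. If $t<4n$, the learner simply starts at the hub.
- (Short horizon, $T\le\sqrt N$) Each branch is a path of $n-2$ states that returns to the hub, so a round takes exactly $n$ steps. A wheel releases the learner into the hub.

Each version uses at most $4n$ states, and spare states lead to the hub. Both are unichain, and $V^*$ does not depend on the hidden actions.

The values of the two branches at their entrances differ by at least $T/2$. In the first version the difference is $1/(1-\gamma^2)$. In the second it is $T(1-\gamma^{n-2})$, and $n-2\ge\sqrt N\ge T$. So a wrong action at a test state has gap at least $\Delta T/4$.

Call a policy *bad* if it is wrong at a fraction $1/8$ or more of the test states. A bad policy has loss at least $\Delta T/64>\epsilon$ at the hub. In the first version, the expected discount accrued before reaching the hub is at least $\gamma^2/(1+\gamma)\ge1/6$ from every core state. There a bad policy has loss at least $\Delta T/384>\epsilon$ throughout the core.

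Draw the hidden actions uniformly and independently. The *itinerary* is the sequence of states up to time $t$, with the two branches identified. It is independent of the hidden actions and of the learner's randomness. A *test* is an action taken at a test state.

**Lemma 3** *Given any itinerary with at most $Q$ tests, the output is bad with probability at least $1/7$.*

**Proof:** We follow Auer et al. (2002). Fix a test state $i$, tested $Q_i$ times, and fix the other hidden actions. Let $\mathbf P_a$ be the conditional law of the run when $a_i^*=a$. Let $\mathbf P_0$ be its law when every action at $i$ wins with probability $1/2$. If $Q_{i,a}$ counts the plays of $a$ at $i$, then $\mathrm{KL}(\mathbf P_0\|\mathbf P_a)\le4\Delta^2\mathbf E_0Q_{i,a}$.

By Pinsker's and Jensen's inequalities, the output is right at $i$ with probability at most $1/k+\Delta\sqrt{2Q_i/k}$. The average of this over $i$ is at most $1/2+\Delta\sqrt{2Q/(nk)}=3/4$. The fraction of wrong actions thus has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. □

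In the first version, take $H=QT/4\ge4n$. Given $t-H\le\sigma\le t$, the expected number of returns to the hub by time $t$ is at most $Q/4$. So with conditional probability at least $1/2$ there are at most $1+Q/2\le Q$ tests. Lemmas 1 and 3 give

$$\Pr[\mathrm{loss}>\epsilon]\ge c\min\{1,QT\sqrt n/t\}.$$

This also covers $t<4n$, where $\sigma=0$ lies in the window.

In the second version, take $H=Qn$. If $t-H\le\sigma\le t$, the learner is at the hub at time $t$ and has made at most $Q$ tests. Hence

$$\Pr[\mathrm{loss}>\epsilon]\ge c\min\{1,Qn/t\}.$$

In each version the numerator is at least $c\Gamma/\epsilon^2$. Some choice of hidden actions makes the failure probability at least its average. This proves the lower bound.

### 4.3 The Clock Lemma

**Lemma 4** *(Clock Lemma) Let $p_u$ be the $u$-step transition probabilities of a Markov chain on $N$ states. For every state $x$ and integer $t\ge1$, there is a probability distribution $\nu$ such that*
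$$\sum_{u\in J}p_u(x,y)\le C\big(N+|J|\sqrt N\big)\,\nu(y)$$
*for every state $y$ and every interval $J\subseteq[t,2t]$.*

The point is that one distribution $\nu$ serves for all $J$, so we may choose a different interval for each $y$.

The idea of the proof is that a chain with few states must often return to a state it has seen. Each return time is then an approximate period of the distribution of the chain's remaining lifetime. A distribution with many approximate periods must be spread out. We begin by counting the periods.

A *renewal set* $A$ is the set of finite partial sums, including $0$, of independent copies of a variable $\rho\in\{1,2,\dots,\infty\}$. Fix $K=10^4$.

**Lemma 5** *Let $t,N,w$ be positive integers with $w\ge\sqrt N/256$. Let $A$ be a renewal set, and let $\psi$ be a nonrandom, nonnegative, subadditive function on $\{0,1,\dots\}$ with $\psi(0)=0$. Suppose that*

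1. *$\psi(d)\le1/8$ for $d<w$;*
2. *$\mathbf E\min\{\rho,t\}\le KN$;*
3. *$\mathbf E\max\{\psi(d)^2:d\in A,\ d\le s\}\le Ks/t$ for $0\le s\le t$.*

*Then $\psi(d)\le1$ for at least $ct/\sqrt N$ values of $d$.*

**Proof:** If $w\ge t$, condition 1 suffices, so assume $w<t$.

*Case 1: $\Pr[\rho\ge w]\ge1/2$.* Put $s=t/(32K)$ and $M=\lfloor s/(8KN)\rfloor$. By Markov's inequality, each of the following fails with probability at most $1/8$:

- $\psi\le1/2$ on $A\cap[0,s]$;
- the first $M$ increments of $A$ sum to at most $s$.

With probability at least $1/2$, at least $M/2$ of those increments are at least $w$. So there exist at least $1+M/2$ points, pairwise at least $w$ apart, at which $\psi\le1/2$. Adding $0,\dots,w-1$ to them gives at least $sw/(16KN)\ge ct/\sqrt N$ points with $\psi\le1$.

*Case 2: $\Pr[\rho<w]>1/2$.* Let $G(n)=\mathbf E|A\cap[0,n)|$. Wald's identity and condition 2 give $G(n)\ge n/(KN)$ for $n\le t$. For $1\le r\le s\le t$, call $[r,s)$ *likely* if $A$ meets it with probability at least $1/2$. Put $\lambda=4\sqrt K$. We use two facts:

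$$[r,s)\text{ not likely}\ \Longrightarrow\ G(s)\le2G(r)\le2r,\tag{1}$$

$$[r,s)\text{ likely}\ \Longrightarrow\ \psi(d)\le\lambda\min\Big\{\sqrt{s/t},\ \frac d{\sqrt{rt}}\Big\}\ \text{ for some }d\in[r,s).\tag{2}$$

For (1), restarting at the first point of $A$ in $[r,s)$ gives $G(s)\le G(r)+G(s)/2$.

For (2), condition 3 shows that some point of $A\cap[r,s)$ violates the first bound with probability at most $K/\lambda^2=1/16$. Splitting into the ranges $[2^jr,2^{j+1}r)$, some point violates the second with probability at most $\sum_{j\ge0}2^{j+1}K/(4^j\lambda^2)=1/4$. These sum to less than $1/2$, which proves (2).

For $w\le n\le t$, the interval $[1,n)$ is likely. Let $b(n)$ be the largest $r$ for which $[r,n)$ is likely. Applying (1) with $r=b(n)+1$ gives

$$n/(KN)\le G(n)\le4b(n).\tag{3}$$

By (2) and subadditivity, there is a $d<n$ such that, for all $j\ge0$,

$$\psi(j)\le\psi(j\bmod d)+\lambda j/\sqrt{b(n)t}.\tag{4}$$

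Take $j=n$. The remainder is below $n/2$, and by (3) the last term is at most $2\lambda\sqrt{KNn/t}$. Repeating until the remainder falls below $w$, we get

$$\psi(n)\le1/8+7\lambda\sqrt{KNn/t}.$$

Hence $\psi\le1/4$ on $[0,n_0)$, where $n_0=\max\{w,\lceil c_1t/N\rceil\}$ and $c_1=1/(56^2\lambda^2K)$.

Now put $b=b(n_0)$ and $r_0=\sqrt{bt}/(4\lambda)$. By (4) with $n=n_0$, we have $\psi\le1/2$ on $[0,r_0]$. Let $s=9KNb$. If $s>t$, then $r_0\ge ct/\sqrt N$ and we are done.

Otherwise $G(s)\ge9b>2G(n_0)$. So $s>n_0$, and $[n_0,s)$ is likely by (1). Take $d$ from (2), and let $\eta$ be the bound on $\psi(d)$ given there. The integers

$$id+j,\qquad 0\le i\le1/(2\eta),\quad 0\le j<\min\{d,r_0\},$$

are distinct and have $\psi\le1$. Their number is at least

$$\frac{\min\{d,r_0\}}{2\eta}\ge\frac1{2\lambda}\min\big\{\sqrt{n_0t},\ r_0\sqrt{t/s}\big\}\ge\frac{ct}{\sqrt N}.\qquad\square$$

For the rest of this subsection, let $W=\lceil\sqrt N\rceil$ and $B=W^{-1}\mathbf 1_{[0,W)}$. We write $\|\cdot\|$ for the norm of $\ell^2(\mathbb Z)$, $*$ for convolution, and $\theta_dh(u)=h(u-d)$.

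**Lemma 6** *Consider a Markov chain with killing on at most $N$ states. Let $f_y(u)$ be the probability, starting from $y$, that $u$ is the last time at which the chain is alive. Then for all $y$ and all integers $s\ge1$,*
$$s\,\|B*(f_y\mathbf 1_{[s,\infty)})\|^2\le C\sqrt N.$$

**Proof:** Each $f_y$ decays geometrically, so the left side has a maximum $D$ over $y$ and $s$. Say it is attained at $y=x$ and $s=t'$. We may assume $D>0$ and $t'\ge4$, since $D\le t'$. Put $t=\lfloor t'/4\rfloor$ and $\Lambda=D/t$.

Let $\chi$ be $0$ up to $3t$, be $1$ from $4t$ on, and be linear in between. Run the chain from $x$ with filtration $\mathcal F_v$, and set

$$Z_v=B*(\chi\cdot\theta_vf_{X_v}),\qquad0\le v\le2t,$$

with $Z_v=0$ after killing. By the Markov property, $Z_v$ is a martingale in $\ell^2(\mathbb Z)$. Maximality gives $\|Z_v\|^2\le\Lambda$ always, and $\|Z_0\|^2\ge D/t'\ge\Lambda/8$.

Choose $v$ uniformly from $[0,t)$. Write $\rho_y$ for the return time to $y$, which may be infinite. We claim that, with positive probability, all of the following hold:

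(a) $\|Z_v\|^2\ge\Lambda/16$;

(b) $\mathbf E[\|Z_{v+s}-Z_v\|^2\mid\mathcal F_v]\le64\Lambda s/t$ for all $1\le s\le t$;

(c) if the chain is alive at time $v$, in state $y$, then $\mathbf E_y\min\{\rho_y,t\}\le128N$.

Event (a) has probability at least $1/16$, because $\mathbf E\|Z_v\|^2\ge\Lambda/8$ and $\|Z_v\|^2\le\Lambda$.

For (b), let $v_1$ be the first time before $t$ at which it fails, and let $s_1$ be the least violating $s$. Let $v_2\ge v_1+s_1$ be the next such time, and so on. The intervals $[v_i,v_i+s_i)$ are disjoint, cover all failures, and have stopping times as endpoints. Orthogonality of martingale increments gives

$$(64\Lambda/t)\,\mathbf E\sum_is_i\le\mathbf E\|Z_{2t}\|^2\le\Lambda.$$

So (b) fails with probability at most $1/64$.

For (c), consider the visits to one state before time $t$. Their return times, each truncated at $t$, sum to at most $2t$. The quantity in (c) therefore has mean at most $2N$, and (c) fails with probability at most $1/64$. This proves the claim.

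Fix $v$ and a history satisfying (a), (b) and (c). Put

$$y=X_v,\qquad h=Z_v,\qquad A=\{d\ge0:X_{v+d}=y\},\qquad\psi(d)=\frac{\|h-\theta_dh\|}{\|h\|}.$$

Given the history, $A$ is a renewal set, and $\psi$ is nonrandom and subadditive. We check the conditions of Lemma 5 with $w=\lceil W/256\rceil$. Condition 2 follows from (c).

For condition 1, write $h=B*F$ with $F\ge0$. For $1\le d<w$, put $F'=\mathbf 1_{[0,d)}*F$. Then $W(h-\theta_dh)=F'-\theta_WF'$. Also $Wh\ge\sum_{j=0}^{255}\theta_{jd}F'$, and all terms are nonnegative, so $W\|h\|\ge16\|F'\|$. Thus $\psi(d)\le1/8$.

For condition 3, take $d\in A$ with $d\le t$. Then

$$Z_{v+d}-\theta_dh=B*\big((\chi-\theta_d\chi)\cdot\theta_{v+d}f_y\big).$$

Since $0\le\chi-\theta_d\chi\le(d/t)\mathbf 1_{(3t,\infty)}$, this has norm at most $(d/t)\sqrt\Lambda$. With (a), we obtain

$$\psi(d)^2\le32\big(\|Z_{v+d}-Z_v\|^2/\Lambda+d/t\big).$$

Doob's inequality and (b) now give condition 3, because $32(4\cdot64+1)\le K$.

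Finally, the inner products $\langle h,\theta_dh\rangle$ are nonnegative, and their sum over $d\in\mathbb Z$ is $\|h\|_1^2\le1$. Each $d$ with $\psi(d)\le1$ contributes at least $\|h\|^2/2\ge\Lambda/32$. Lemma 5 gives $\Lambda\le C\sqrt N/t$, that is, $D\le C\sqrt N$. □

**Proof of Lemma 4:** By splitting $J$, it suffices to prove the bound $CW^2\nu(y)$ when $|J|\le W$. If $t<3$, let $\nu$ be the average of $p_u(x,\cdot)$ over $[t,2t]$. Otherwise put $s=\lfloor t/3\rfloor$ and $q=e^{-1/s}$, and define

$$g(y,z)=\sum_{u\ge0}q^up_u(y,z),\qquad\nu(y)=(1-q)^2\sum_zg(x,z)g(z,y).$$

Fix $z$. On the states with $g(y,z)>0$, the kernel $q\,p_1(y,y')g(y',z)/g(y,z)$ defines a chain that is killed only at $z$. Its lifetime law from $y$ is $q^up_u(y,z)/g(y,z)$. Writing $F_{yz}(u)=q^up_u(y,z)\mathbf 1[u\ge s]$, Lemma 6 gives

$$\|B*F_{yz}\|^2\le Cg(y,z)^2W/s.$$

Every $u\in J$ lies in $[3s,10s]$. Summing the Chapman–Kolmogorov identity over intermediate times in $[s,2s)$ gives

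$$e^{-10}s\,p_u(x,y)\le\sum_z(F_{xz}*F_{zy})(u).$$

The function $B*B$ is at least $1/(2W)$ on $W$ consecutive integers. So, by Cauchy–Schwarz,

$$\sum_{u\in J}(F_{xz}*F_{zy})(u)\le2W\|B*F_{xz}\|\,\|B*F_{zy}\|\le\frac{CW^2}s\,g(x,z)g(z,y).$$

Sum over $z$ and use $1-q\ge1/(2s)$. □

### 4.4 The Certificate Lemma

We return to MDPs, and $t$ is again the deadline. Our explorer uses a softened form of the known-state MDP of Kearns and Singh. It combines this with exploration bonuses of order $1/n$ (Ménard et al., 2021), doubling of counts (Jaksch et al., 2010), and summation of variances (Azar et al., 2013; Lattimore & Hutter, 2012).

Put $L=\ln(Nkt)$ and $m=C_1NL$, where $C_1$ is a large constant. For each state-action pair, let $n$ be the largest power of two not exceeding its number of trials, or $0$ if it is untried. Let $\hat P$ and $\hat R$ be the empirical transition law and mean payoff of its first $n$ trials. Put $\beta=\min\{1,m/n\}$, with $\beta=1$ when $n=0$.

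**Definition 3** *In the **leaky model**, an attempted step **leaks** with probability $\beta$, which ends the run. Otherwise the step is **completed** and earns $\hat R$. The run then ends with probability $1-\gamma$, and otherwise moves according to $\hat P$. Let $\alpha(i)$ be the largest probability of a leak from $i$. The **exploration policy** attains $\alpha$, and the **exploitation policy** $\hat\pi$ maximizes the expected total payoff.*

Both policies are solutions of discounted planning problems. For each pair, define

$$\mathrm{err}=\hat R-R+\gamma(\hat P-P)V^*,\qquad\mathrm{var}=\mathrm{Var}_{\hat P}(\gamma V^*).$$

Call the model *accurate* if every pair with $n>m$ satisfies

$$\mathrm{KL}(\hat P\|P)\le\frac m{4n},\qquad|\mathrm{err}|\le C\sqrt{\frac{(\mathrm{var}+1)L}n}+\frac{CTL}n.\tag{5}$$

For fixed $n\le t$, the method of types gives $\Pr[\mathrm{KL}>x]\le(n+1)^Ne^{-nx}$ (Cover & Thomas, 2006). The empirical Bernstein inequality (Maurer & Pontil, 2009) says that, with probability $1-\delta$, the mean of $n\ge2$ independent samples in $[0,T]$ has error at most $C\sqrt{\hat v\ln(2/\delta)/n}+CT\ln(2/\delta)/n$, where $\hat v$ is their empirical variance.

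Apply these, with Hoeffding's inequality for the payoffs, to the successive samples of each pair. For suitable constants, a union bound shows that the model stays accurate for $t$ steps, except with probability at most $3Nkt\,e^{-3L}\le1/t$.

**Lemma 7** *(Certificate Lemma) Suppose the model is accurate, fix a state $i$, and put $\alpha=\alpha(i)$. Then the following hold.*

- *With $P$ in place of $\hat P$, the exploration policy leaks from $i$ with probability at least $\alpha/4$.*
- *The loss of $\hat\pi$ at $i$ is at most $CT(\sqrt{\alpha/N}+\alpha)$.*

**Proof:** Fix a policy. Let $\hat{\mathbf E}$ and $\mathbf E$ refer to its leaky runs from $i$ under $\hat P$ and $P$. Sums are over completed steps. Such steps have $\beta=m/n$, so $\hat{\mathbf E}\sum m/n\le\alpha$.

By the chain rule, the relative entropy between the two laws of the run is at most $\alpha/4$. Relative entropy dominates squared Hellinger distance. So every function $Y$ of the run with values in $[0,1]$ satisfies

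$$\big|\sqrt{\hat{\mathbf E}Y}-\sqrt{\mathbf EY}\big|\le\sqrt\alpha/2.\tag{6}$$

Taking $Y$ to be the indicator of a leak proves the first claim. It also shows that under $P$ no policy leaks with probability above $3\alpha$.

For any function $\phi$ of the state, telescoping gives

$$\hat{\mathbf E}\sum(\phi-\gamma\hat P\phi)=\phi(i)-\hat{\mathbf E}[\phi(\text{last state});\ \text{leak}].\tag{7}$$

Let $\xi=V^*-\gamma\hat PV^*=\hat R+\mathrm{gap}-\mathrm{err}$. By (7),

$$V^*(i)-T\alpha\le\hat{\mathbf E}\sum\xi\le V^*(i).\tag{8}$$

Put $\zeta=\hat{\mathbf E}\sum|\mathrm{err}|$. Since $\max\{\xi,0\}\le\xi+|\mathrm{err}|$, we have

$$\mathrm{var}\le\gamma\hat P(V^*)^2-(\gamma\hat PV^*)^2\le\gamma\hat P(V^*)^2-(V^*)^2+2T(\xi+|\mathrm{err}|).$$

Applying (7) to $(V^*)^2$, and using (8), gives $\hat{\mathbf E}\sum\mathrm{var}\le3T^2+2T\zeta$. Also $\hat{\mathbf E}\sum1\le T$ and $\hat{\mathbf E}\sum L/n\le\alpha/N$. So (5) and Cauchy–Schwarz yield

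$$\zeta\le C\sqrt{(4T^2+2T\zeta)\alpha/N}+CT\alpha/N.$$

It follows that $\zeta\le\zeta_0:=CT\sqrt{\alpha/N}$ for every policy.

Now use $\hat R=\xi-\mathrm{gap}+\mathrm{err}$ and (8). An optimal policy of the true MDP earns at least $V^*(i)-T\alpha-\zeta_0$ in the leaky model. The policy $\hat\pi$ earns at least as much. It also earns at most $V^*(i)-\hat{\mathbf E}S+\zeta_0$, where $S=\sum\mathrm{gap}$. Thus, under $\hat\pi$,

$$\hat{\mathbf E}S\le T\alpha+2\zeta_0.$$

The true loss of $\hat\pi$ is the expected sum of gaps along a run under $P$ that ignores leaks. Interrupt this run at the first leak, or once the sum exceeds $T$. The sum so far is at most $2\min\{S,T\}$, and after an interruption the expected remainder is at most $T$. Hence

$$\mathrm{loss}\le2\mathbf E\min\{S,T\}+T\Pr[S>T]+3T\alpha\le3\mathbf E\min\{S,T\}+3T\alpha.$$

Finally, (6) with $Y=\min\{S,T\}/T$ gives $\mathbf E\min\{S,T\}\le2\hat{\mathbf E}S+T\alpha/2$. □

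### 4.5 Putting It All Together

**The Wait-Then-Explore Algorithm:**

- (Waiting) Draw $U$ uniformly from the integers in $[t/2,t]$. Play $a_1$ for $U$ steps and discard all observations.
- (Exploration) Starting from empty statistics, follow the exploration policy. Recompute it whenever some count $n$ changes.
- (Output) At time $t$, output the current exploitation policy.

Call the time since exploration began the explorer's *age*. For the analysis, let exploration continue until age $2t$.

Let $\omega_v$ be the value of $\beta$ for the step taken at age $v$, plus $1$ if that step changes a count $n$. A pair is tried at most $n$ times while its count equals $n\ge1$. So, on every run,

$$\sum_{v<2t}\omega_v\le CNkmL\le CN^2kL^2.\tag{9}$$

Let $\bar\alpha_u$ be the value of $\alpha$ at the explorer's state at age $u$ if the model is then accurate, and $0$ otherwise. Until a count changes, the explorer's trajectory can serve as a leaky run of the current exploration policy under $P$. That run reaches step $j$ with probability at most $\gamma^j$, whatever the trajectory. It can leak only if it leaks before a change, reaches a change, or lasts $t$ steps. The first part of Lemma 7 therefore gives, from any starting state $y$ and for $u\le t$,

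$$\mathbf E_y\bar\alpha_u\le4\sum_{j<t}\gamma^j\,\mathbf E_y\omega_{u+j}+4\gamma^t.\tag{10}$$

Let $p_u$ describe the chain obtained by always playing $a_1$, and let $x$ be the start state. Write $\bar\alpha=\bar\alpha_{t-U}$. Averaging (10) over $U$ and $X_U$, we get

$$\mathbf E\bar\alpha\le\frac8t\sum_y\sum_{v<2t}\mathbf E_y\omega_v\sum_{\substack{t/2\le u\le t\\u\ge t-v}}\gamma^{u-(t-v)}p_u(x,y)+4\gamma^t.$$

Cut the innermost sum into blocks of length $\lceil T\rceil$. The discount falls by a factor of at least $e$ from each block to the next. By the Clock Lemma, applied with $\lceil t/2\rceil$, that sum is at most $C(N+T\sqrt N)\nu(y)$ for every $v$. Now use (9), $\sum_y\nu(y)=1$ and $\gamma^t\le T/t$:

$$\mathbf E\bar\alpha\le\frac{CN^2kL^2(N+T\sqrt N)}t=\frac{CN\Gamma L^2}{T^2t}.\tag{11}$$

By Lemma 7, an accurate model has loss above $\epsilon$ only if

$$\alpha>\alpha_0:=c\min\{N\epsilon^2/T^2,\ \epsilon/T\}.$$

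So the failure probability is at most $1/t+\mathbf E\bar\alpha/\alpha_0$. For $\epsilon<T$, substituting (11) gives the stated bound. For $\epsilon\ge T$, failure is impossible. The counts change $O(Nk\log(2t))$ times, which bounds the number of planning problems. This completes the proof of Theorem 2. □

## 5 Expected Loss, Halting and Larger $\epsilon$

We keep the assumptions of Theorem 2 on $N$, $k$ and $\gamma$. The first consequence is that the extra factor in $N$ is not a feature of rare failures alone.

**Corollary 8** *For $t\ge N^2\Gamma/T^2$, the minimax expected loss with deadline $t$ is $\tilde\Theta(\sqrt{\Gamma/t})$.*

**Proof:** For the lower bound, apply Theorem 2 with $\epsilon=\sqrt{\Gamma/t}/4800$. For the upper bound, Lemma 7 and Jensen's inequality bound the expected loss by $T/t+CT(\sqrt{\mathbf E\bar\alpha/N}+\mathbf E\bar\alpha)$. By (11), this is at most $CL^2\sqrt{\Gamma/t}$. □

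Next we compare with the halting criterion of Kearns and Singh. The order below is the one suggested by the known counting bounds. We include a proof so that both sides of the comparison concern the same model.

**Corollary 9** *For $\epsilon\le cT/N$ and $\delta<1/14$, the number of actions within which a halting learner can stop, with loss at most $\epsilon$ and with probability $1-\delta$, is $\tilde\Theta(NkT^3/\epsilon^2)$.*

**Proof:** Explore for at most $t$ steps with $L=\ln(Nkt/\delta)$, and halt as soon as $\alpha\le\alpha_0$ at the current state. Summing (10) over $u<t$ gives $\sum_{u<t}\mathbf E\bar\alpha_u\le CTN^2kL^2$. So for some $t=\tilde O(NkT^3/\epsilon^2)$, the probability of staying accurate without halting is at most $1/4$. Make up to $\lceil\log_2(2/\delta)\rceil$ fresh attempts. The probability that any model is inaccurate is at most $\delta/2$, and so is the probability that all attempts stay accurate without halting.

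Conversely, start at the hub of the first core in Section 4.2, whose analysis is valid for every $T\ge2$. A learner that stops within $QT/4$ steps outputs a bad policy with probability at least $1/14$. Such a policy has loss above $\epsilon$ at every core state. □

Finally, we consider larger $\epsilon$, for known deterministic payoffs. Zhang et al. (2021) give an algorithm that, for every $\epsilon\le T$ and with probability $1-p$, holds a policy with loss above $\epsilon$ at only $\tilde O(NkT^{5.5}\ln(1/p)/\epsilon^2)$ time steps.

Use it as the explorer, with $p=1/t$, and bound each $p_u(x,y)$ by $1$. Summing over the $N$ possible values of $X_U$ shows that the failure probability at the deadline is $\tilde O(N^2kT^{5.5}/(\epsilon^2t))$. Hence, for fixed $\gamma$, the earliest feasible deadline is $\tilde\Theta(N^2k/(\epsilon^2\delta))$ for all $\epsilon\le T/4800$ and $\delta\le c$.

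## 6 Future Work

- **All accuracies.** The factor $1+N\epsilon/T$ comes from estimating entire transition laws. We expect that it can be removed for every horizon, but have not proved this.
- **An unknown deadline.** Our lower bound also applies to a learner that must be ready at every time. Our algorithm needs to know $t$, and we do not know whether one learner can attain the same rate for all deadlines.
- **Undiscounted return.** One can ask for high average payoff over a window that starts at the deadline. It would be interesting to find the cost of this in terms of the $\epsilon$-return mixing time.
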